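# Minimax convergence and exponential deficits in budget-balanced coalitional games with sign feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central planner repeatedly divides a unit budget into nonnegative shares among $n$ players of a game with transferable utilities. The planner learns which coalitions are in cumulative deficit, but not by how much. We determine how fast the average allocation can approach the core.

First, suppose the game is constant and unknown, and some allocation exceeds the value of every proper coalition of positive value by $\gamma>0$. A rule that uses only signs leaves a core violation of at most $\max\{1-\gamma H_t,(1-\gamma)/t\}$ at time $t$, where $H_t$ is the harmonic number. As $n\to\infty$, no rule improves on $1-\gamma H_t$, even if it randomizes and observes all nonnegative excesses. The limiting minimax peak deficit is therefore exactly $\max_t t(1-\gamma H_t)=e^{(1+o(1))/\gamma}$, whereas full information gives at most $1$.

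Second, against deterministic rules, polynomially many players in $1/\gamma$ suffice to force this deficit up to a constant factor.

Third, for arbitrary sequences of balanced games and deterministic rules that observe the nonnegative excesses, the minimax deficit is $2^n$ up to a factor $O(n^{3/2})$.

## I. Introduction

In a coalitional game with transferable utilities (TU), each coalition has a value, and the core consists of the divisions of the grand coalition's value that pay every coalition at least its own. When the game is repeated, a coalition can be underpaid for a while and compensated later. How much patience this requires depends on what the planner can observe.

Bauso, Reddy and Başar [1] study a planner who knows the long-run average game and who, in their partial information case, only asks an oracle whether each coalition's cumulative excess is above a nonnegative threshold. They suggest that exact observation should help the speed of convergence. They leave the case of an unknown average game as a learning problem.

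This paper shows how far their partial information result can be extended when payments are nonnegative and the budget is balanced at every sampling instant. Knowledge of the average game can be dropped if its core has a margin. In the worst case, however, the cost is exponential in the inverse margin, and we compute it exactly in the limit of many players.

Allocation processes for a known game were studied by Lehrer [2], using Blackwell's approachability theory [3]. Time-varying games are treated in [4]–[6] with numerical information about values or excesses. The closest work on sign information about the core is by Bei, Chen and Zhang [7]. They find a core point in polynomial time when each freely chosen proposal is answered with one violated constraint. Here the answers concern the average of all past payments, and we show that this makes the problem exponentially slower. We know of no earlier lower bound for this setting.

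There are three main results.

1. For constant games with margin $\gamma$, we give a sign-based rule and show that, as $n\to\infty$, its guarantee $1-\gamma H_t$ is optimal among all randomized rules.
2. For deterministic rules, we give a hard instance of polynomial size. In particular, with $n$ players the average allocation can violate the core by $1/2$ at any prescribed time up to $\exp(c(n/\ln n)^{1/4})$.
3. For time-varying balanced games and deterministic rules that also see the nonnegative excesses, the optimal uniform bound on deficits is $2^{n-O(\log n)}$. The lower bound on almost sure guarantees persists when the planner knows the mean game, provided it lies in the relative interior of the set of balanced games.

Section II formulates the problem and Section III explains the basic idea. Section IV states the results and Section V derives them. Section VI gives numerical values and Section VII concludes.

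**Notation.** We write $[k]=\{1,\dots,k\}$, $N=[n]$ with $n\ge2$, and $x_S=\sum_{i\in S}x_i$ for $x\in\mathbb R^n$. The simplex is $\Delta=\{a\ge 0:a_N=1\}$. The allocation $e_i$ pays everything to player $i$, and $u_U$ is uniform on $U\subseteq N$. A bar denotes a time average, as in $\bar a(t)=\frac1t\sum_{s\le t}a(s)$. Finally, $H_t=\sum_{s\le t}1/s$ and $H_0=0$.

## II. Model and problem formulation

A *game* $v$ assigns a value $v_S\ge0$ to each nonempty coalition, with $v_N=1$. Its core is $C(v)=\{a\in\Delta:a_S\ge v_S\text{ for all }S\}$. The games with nonempty core are called *balanced* and form a polytope $\mathcal B_n$.

For $0\le\gamma<1$, let $\mathcal G(n,\gamma)$ be the set of games for which some $a^*\in\Delta$ satisfies
$$a^*_S\ge v_S+\gamma\qquad\text{for all }S\ne N\text{ with }v_S>0. \tag{1}$$
We call $\gamma$ the *margin*. Note that $\mathcal G(n,0)=\mathcal B_n$.

At each time $t=1,2,\dots$ the planner chooses $a(t)$ and a game $v(t)$ is realized.

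**Assumption 1 (balanced budget).** For all $t$, $a(t)\in\Delta$.

The *excess* of $S$ and the *gap* are
$$\epsilon_S(t)=\sum_{s\le t}\bigl(a_S(s)-v_S(s)\bigr),\qquad g(t)=\frac1t\max_S\bigl(-\epsilon_S(t)\bigr).$$
Since $\epsilon_N=0$, the gap is nonnegative. It is the largest violation by $\bar a(t)$ of a core constraint of $\bar v(t)$, and $t\,g(t)$ is the largest cumulative *deficit*. Coalition $S$ *complains* at time $t$ if $\epsilon_S(t)<0$.

**Assumption 2 (available information).** After time $t$ the planner receives one of the following reports.

- *Sign information:* the list of complaining coalitions.
- *Censored information:* this list, and the number $\epsilon_S(t)$ for every other coalition.
- *Full information:* the vector $\epsilon(t)$.

A deterministic rule maps each finite sequence of reports to the next allocation. A randomized rule is a distribution over deterministic rules. In the lower bounds, the rule may depend on $n$, $\gamma$ and the horizon.

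**Problem 2.1.** Find the smallest worst-case gap at time $T$, and the smallest worst-case peak deficit $\sup_t t\,g(t)$, that a rule can guarantee.

### A. Motivations

The oracle of [1] compares $\epsilon_S(t)$ with a nonnegative threshold chosen by the planner. Censored information determines its answer for every such threshold, and sign information is obtained with threshold zero. Our lower bounds, proved for censored information, and our sign-based rule therefore both apply to that oracle in sampled time.

Assumption 1 is stronger than the box constraint of [1]. The sign controller of [1] does balance the budget when $v_N$ is constant, and the simulations there exclude negative payments. Some restriction of this kind is needed: with censored information, paying every player one unit once would reveal a constant game.

## III. Averaging based dynamics

The average allocation obeys
$$\bar a(t+1)-\bar a(t)=\frac{a(t+1)-\bar a(t)}{t+1}. \tag{2}$$
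In a constant game with margin $\gamma$, the allocation $a^*$ pays every complaining coalition at least $\gamma$ more than its current average. Their averages can thus be raised together by $\gamma/(t+1)$ per step, which suggests the rate $\gamma H_t$.

For the lower bounds, we hide a coalition of value about $1-\gamma$ among many decoys. A decoy stops complaining only once the planner has nearly satisfied it. The decoys are arranged so that the planner cannot raise the hidden coalition's payment much faster than $\gamma H_t$. The next lemma converts this into a bound on its average payment.

**Lemma 3.1.** For $t\ge1$, $\ \frac1t\sum_{s=1}^tH_{s-1}=H_t-1$.

*Proof.* Sum the identity $sH_s-(s-1)H_{s-1}=H_{s-1}+1$ over $s\le t$. ∎

## IV. Main results

### A. Full information case

The benchmark is elementary. If all games are balanced, choose $a(t+1)\in C(v(t))$. Then $\epsilon_S(t)\ge a_S(1)-v_S(t)\ge-1$, so deficits never exceed $1$.

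### B. Partial information case: an unknown game

Consider the following rule, which needs only sign information and does not use $\gamma$:
$$a(t+1)\in\arg\max_{a\in\Delta}\ \min_{S:\ \epsilon_S(t)<0}\bigl(a_S-\bar a_S(t)\bigr). \tag{3}$$
The allocation is arbitrary at time $1$ and whenever nobody complains.

**Theorem 4.1.** If $v(t)\equiv v\in\mathcal G(n,\gamma)$, then rule (3) guarantees, for every $n$ and $t$,
$$g(t)\le\max\Bigl\{1-\gamma H_t,\ \frac{1-\gamma}{t}\Bigr\}.$$

The same rule handles the mean ergodic processes of [1] without knowing their mean.

**Corollary 4.1.** Suppose that $\mathbb E[v(t)]=v^{nom}$ for all $t$, that $\bar v(t)\to v^{nom}$ almost surely, and that $v^{nom}\in\mathcal G(n,\gamma)$ with $\gamma>0$. Under rule (3), almost surely every limit point of $\bar a(t)$ lies in $C(v^{nom})$.

Our main result is that the term $1-\gamma H_t$ cannot be improved.

**Theorem 4.2.** Fix $\gamma\in[0,1)$, $T\ge1$ and $\delta>0$. For all sufficiently large $n$ and every randomized rule with censored information, there is a constant game in $\mathcal G(n,\gamma)$ on which
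$$\Pr\bigl[g(T)\ge1-\gamma H_T-\delta\bigr]\ge1-\delta .$$

Define $D(\gamma)=\max_{t\ge1}t(1-\gamma H_t)$ for $\gamma>0$.

**Corollary 4.2.** Fix $\gamma\in(0,1)$. Consider constant games in $\mathcal G(n,\gamma)$ and randomized rules with either sign or censored information. As $n\to\infty$:

1. the minimax expected gap at time $T$ tends to $1-\gamma H_T$, for every $T$ with $T(1-\gamma H_T)\ge1-\gamma$;
2. the minimax expected peak deficit tends to $D(\gamma)$.

Moreover, $D(\gamma)=\gamma e^{1/\gamma-1-C}+O(\gamma)$ as $\gamma\to0$, where $C$ is Euler's constant.

*Proof.* Both limits follow from Theorems 4.1 and 4.2, since $D(\gamma)\ge1-\gamma$. For the last claim, write $t(1-\gamma H_t)=\gamma t(1/\gamma-C-\ln t)+O(\gamma)$. The main term is maximized at $\ln t=1/\gamma-1-C$, and rounding $t$ costs $O(\gamma)$. ∎

The number of players in Theorem 4.2 is enormous. Against deterministic rules a polynomial number suffices.

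**Theorem 4.3.** Let $\gamma\in[0,1)$, let $L\ge2$ and $1\le k\le L/2$ be integers, and let $n\ge1000L^5(\ln L)/k$. For every deterministic rule with censored information and every $T$, there is a constant game in $\mathcal G(n,\gamma)$ on which
$$g(T)\ge1-\frac kL-\Bigl(\gamma+\frac6L\Bigr)H_T .$$

**Corollary 4.3.** There is an absolute constant $c>0$ such that the following hold for deterministic rules with censored information.

1. For small $\gamma>0$, $O(\gamma^{-10}\ln(1/\gamma))$ players suffice to force a peak deficit of $cD(\gamma)$ on a constant game with margin $\gamma$.
2. For large $n$ and each $T\le\exp(c(n/\ln n)^{1/4})$, some constant balanced game forces $g(T)\ge1/2$.

*Proof.* For the first claim take $k=1$ and $L=\lceil\gamma^{-2}\rceil$. Maximizing over $T$ gives a deficit of $(1-1/L)D(\tilde\gamma)$, where $\tilde\gamma=(\gamma+6/L)/(1-1/L)$. Since $1/\tilde\gamma=1/\gamma-O(1)$, this is $\Omega(D(\gamma))$.

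For the second take $\gamma=0$, $k=\lfloor L/4\rfloor$ and $L$ a small multiple of $(n/\ln n)^{1/4}$. The bound is at least $1/2$ whenever $H_T\le L/24$. ∎

### C. Partial information case: time-varying games

**Theorem 4.4.** Consider arbitrary sequences of games in $\mathcal B_n$ and deterministic rules with censored information.

1. Some rule keeps all deficits below $2^{n+1}$ at all times.
2. For every rule, some finite sequence of games produces a deficit of at least
$$\frac1n\binom{n-2}{\lfloor n/2\rfloor-1}=\Theta\bigl(2^n n^{-3/2}\bigr).$$

As in [1], suppose next that the planner knows the mean game and the set $\mathcal B_n$, but not the probability law.

**Corollary 4.4.** Let $v^{nom}$ lie in the relative interior of $\mathcal B_n$. For every deterministic rule with censored information, some i.i.d. process in $\mathcal B_n$ with mean $v^{nom}$ produces the deficit in Theorem 4.4(2) with positive probability.

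*Proof.* Give a small positive probability to each game in the finite sequence. Put the remaining probability on one game of $\mathcal B_n$ that restores the mean. ∎

This probability can be very small. The corollary limits almost sure guarantees, not typical behavior.

### D. Connections to scheduling and online learning

A complaining coalition resembles an unfinished job of unknown size. Theorem 4.2 borrows the device of geometrically thinning classes of indistinguishable jobs from the scheduling lower bound of Shmoys, Wein and Williamson [8]. See [9] for scheduling under general packing constraints. Here the rates must be realized by actual coalitions, and the resulting bound is exact in the limit.

The adversary in Theorem 4.4 shrinks an active set by one element per stage, as is customary in cup games [10].

Liu et al. [11] prove a nearly linear regret bound when a learner sees only a nearly noiseless ranking of time-averaged utilities. Their utilities vary over time, whereas Theorems 4.2 and 4.3 concern a game that never changes.

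## V. Derivation of the main results

### A. Proof of Theorem 4.1 and Corollary 4.1

If $S$ complains at time $t$, then $S\ne N$ and $v_S>\bar a_S(t)\ge0$. By (1), $a^*_S-\bar a_S(t)\ge\gamma$. The maximum in (3) is therefore at least $\gamma$, and (2) gives
$$\bar a_S(t+1)\ge\bar a_S(t)+\frac{\gamma}{t+1}.$$

Let $S$ complain at time $t$, and let $s$ be the first time of its current run of complaints. Since $\epsilon_S(s-1)\ge0$, we have $-\epsilon_S(s)\le v_S\le1-\gamma$. Hence
$$v_S-\bar a_S(t)\le\varphi(s)-\gamma H_t,\qquad \varphi(s)=\frac{1-\gamma}s+\gamma H_s.$$
The difference $\varphi(s+1)-\varphi(s)=\bigl(\gamma-(1-\gamma)/s\bigr)/(s+1)$ changes sign at most once, from negative to positive. So $\varphi(s)\le\max\{\varphi(1),\varphi(t)\}$, which proves the theorem.

For the corollary, coalitions with $v_S^{nom}=0$ almost surely never complain. Fix $\zeta\in(0,\gamma)$ and consider times so late that $\|\bar v(t)-v^{nom}\|_\infty\le\zeta$.

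The argument above shows that each complaint raises $\bar a_S$ by at least $(\gamma-\zeta)/(t+1)$. The harmonic series diverges, so $S$ does not complain forever. Whenever $S$ does not complain, $\bar a_S(t+1)\ge v_S^{nom}-\zeta-1/(t+1)$. Thus $\liminf_t\bar a_S(t)\ge v_S^{nom}-\zeta$. Let $\zeta\to0$. ∎

### B. Proof of Theorem 4.2

We may assume $\gamma H_T+\delta<1$. Choose an integer $L$ such that $\eta=1/L$ satisfies $4\eta H_T+\eta\le\delta$. Put
$$\beta=\gamma+4\eta,\qquad j_t=1+\lfloor L\beta H_{t-1}\rfloor\quad(1\le t\le T).$$
Then
$$\beta H_{t-1}<j_t\eta\le\beta H_{t-1}+\eta<1. \tag{4}$$

For an integer $Q$, let $Z$ be the set of $z\in[L]^Q$ that have at least one entry equal to $L$ and satisfy
$$|\{q:z_q\le j\}|\ge(j-1)\eta Q\qquad\text{for all }j\in[L].$$

**Lemma 5.1.** If $Q$ is large enough in terms of $L$ and $T$, the following holds. For any $b_1,\dots,b_T\in\mathbb R_+^Q$, each with coordinate sum at most $1$, some $z\in Z$ satisfies
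$$\sum_{q:\,z_q\le j_t}b_t(q)\le(j_t+1)\eta\qquad\text{for all }t\le T.$$

*Proof.* Set $z_q=L$ if $b_t(q)>\eta^2/T$ for some $t$. There are at most $T^2L^2$ such coordinates, and they contribute to none of the sums because $j_t<L$. Choose the other coordinates independently and uniformly.

The $t$th sum has mean at most $j_t\eta$ and variance at most $\eta^2/(4T)$. By Chebyshev's inequality, all $T$ bounds hold with probability at least $3/4$. By the law of large numbers, $\Pr[z\in Z]\to1$ as $Q\to\infty$, uniformly in the $b_t$. ∎

**The players.** Fix such a $Q$. Let $K,B\ge2$ be integers to be chosen later. An *item* is a pair $e=(z,\omega)\in Z\times[KB^{L-1}]$, and $z$ is its *class*.

A map $\ell$ from items to levels in $[L]$ is *admissible* if, for every $j$, each class has at most $K^2B^{L-j}$ items of level at least $j$. The players are the pairs $(q,\ell)$ with $q\in[Q]$ and $\ell$ admissible, together with any number of dummy players. Item $e=(z,\omega)$ defines the coalition
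$$S_e=\{(q,\ell):z_q\le\ell(e)\}.$$
These coalitions are nonempty, proper and distinct. To see this, use the admissible maps that give level $L$ to one item and level $1$ to all others, and recall that every $z\in Z$ has an entry equal to $L$.

**The game.** Draw levels $\ell^*(e)\in[L]$ independently, with $\Pr[\ell^*(e)\ge j]=B^{1-j}$. Set
$$v_{S_e}=\max\{0,\ (\ell^*(e)-1)\eta-\gamma\},$$
and give all other proper coalitions value $0$.

If $\ell^*$ is admissible, the uniform allocation on the players $(q,\ell^*)$ pays $S_e$ at least $(\ell^*(e)-1)\eta$. In that case $v\in\mathcal G(n,\gamma)$.

A class has on average $KB^{L-j}$ items of level at least $j$. By Markov's inequality, $\ell^*$ is inadmissible with probability at most $|Z|L/K$. The probability that some class has no item of level $L$ is at most $|Z|e^{-K}$.

**Top items stay hidden.** Condition on the planner's random choices, so that the rule is deterministic. Call $e$ *quiet through $t$* if $a_{S_e}(s)\le(j_s+2)\eta$ for all $s\le t$. For such an item, (4) and Lemma 3.1 give
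$$\bar a_{S_e}(s)\le\beta(H_s-1)+3\eta=\beta H_s-\gamma-\eta\qquad(s\le t). \tag{5}$$
If $\ell^*(e)\ge j_t$, then $v_{S_e}>\beta H_{t-1}-\gamma-\eta$ by (4). So an item of level at least $j_t$ that is quiet through $t-1$ complains at all times $1,\dots,t-1$.

Call $e$ *boosted at $t$* if $a(t)$ pays more than $\eta$ in total to the players $(q,\ell)$ with $\ell(e)>j_t$. By admissibility, each class has at most $LK^2B^{L-j_t-1}$ items boosted at $t$.

Let $A(e,t)$ be the event that $e$ is quiet through $t-1$ and boosted at $t$. Fix the levels of all other items, and suppose that $A(e,t)$ occurs for one value of $\ell^*(e)$ in $\{j_t,\dots,L\}$. For every other value in this range, induction on time shows that the allocations $a(1),\dots,a(t)$ are the same, since all earlier reports about $S_e$ are complaints. Thus $A(e,t)$ occurs for all these values, and
$$\Pr[A(e,t),\ \ell^*(e)=L]=B^{j_t-L}\Pr[A(e,t),\ \ell^*(e)\ge j_t]\le B^{j_t-L}\Pr[e\text{ is boosted at }t].$$
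Sum over $e$ and $t\le T$. The probability that $A(e,t)$ occurs for some item of level $L$ and some $t$ is at most $T|Z|LK^2/B$.

**Conclusion.** Choose $K$, and then $B$, so that the three failure probabilities sum to at most $\delta$. Suppose no failure occurs.

Let $b_t(q)$ be the total paid at time $t$ to players with first coordinate $q$. Take $z$ from Lemma 5.1, and an item $e$ of class $z$ and level $L$.

If $e$ is quiet through $t-1$, it is not boosted at $t$. Every member $(q,\ell)$ of $S_e$ has $z_q\le j_t$ or $\ell(e)>j_t$. Therefore $a_{S_e}(t)\le(j_t+1)\eta+\eta$. By induction, $e$ is quiet through $T$, and (5) yields
$$g(T)\ge(1-\eta-\gamma)-(\beta H_T-\gamma-\eta)=1-\beta H_T\ge1-\gamma H_T-\delta .$$
With probability at least $1-\delta$ over $\ell^*$ and the planner's choices, $\ell^*$ is admissible and this bound holds. Averaging gives one admissible $\ell^*$ for which it holds with probability at least $1-\delta$. ∎

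### C. Proof of Theorem 4.3

Put $\eta=1/L$, $\alpha=k/L$ and $\kappa=\eta^2/(8\ln L)$. Consider a tree whose root is at level $k$, whose leaves are at level $L$, and whose internal nodes each have $n^4$ children.

**Lemma 5.2.** One can attach a set $U_\lambda\subset N$ to each leaf $\lambda$ so that the following hold.

(a) $\alpha n/2\le|U_\lambda|<n$. If $\lambda$ and $\lambda'$ lie below a common node of level $j$, then $|U_\lambda\cap U_{\lambda'}|\ge(j-1)\eta|U_\lambda|$.

(b) Let $\nu$ be a node of level $j$, and let $x\in[0,\kappa]^n$ with $x_N\le1$. At most a fraction $L^{-3}$ of the leaves below $\nu$ have $x_{U_\lambda}>j\eta\,x_N+\eta$.

Here a leaf counts as lying below itself.

*Proof.* Attach $N$ to the root. Each child of a node of level $i$ keeps each element of its parent's set independently with probability $i/(i+1)$. An element present at level $i$ thus reaches a given leaf below with probability $i\eta$.

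(a) If the last common ancestor of $\lambda,\lambda'$ has level $j$, then $|U_\lambda\cap U_{\lambda'}|$ is binomial with mean $\alpha nj\eta$. This includes $\lambda=\lambda'$, with $j=L$. By Bernstein's inequality, it deviates from its mean by more than $\alpha n\eta/2$ with probability at most $2\exp(-\alpha n\eta^2/12)$.

The hypothesis on $n$ implies $\alpha n/\ln n\ge120L^3$. Indeed, at the threshold $n_0=1000L^4(\ln L)/\alpha$ we have $\ln n_0\le16\ln L$, and $n/\ln n$ is increasing.

There are at most $n^{8L}$ pairs of leaves, so some deviation occurs with probability at most $2n^{-2L}<1/4$. Otherwise (a) holds, because $\alpha\le1/2$ and
$$\frac{j\eta-\eta/2}{1+\eta/2}\ge(j-1)\eta.$$

(b) Let $X$ consist of the vectors in (b) whose coordinates are multiples of $\eta/(2n)$. Then $|X|\le n^{2n}$. Fix $x\in X$ and $j$, and call a set $W$ *bad* if $x_W>j\eta x_N+\eta/2$.

For a node $\mu$ of level $i$, let $f(\mu)$ be the probability of obtaining a bad set by keeping each element of its set independently with probability $i\eta$, using fresh randomness. At a leaf, $f$ is the indicator of badness.

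Given the set at $\mu$, the values of $f$ at its children are independent, lie in $[0,1]$, and have mean $f(\mu)$. By Hoeffding's inequality, their average exceeds $f(\mu)+L^{-4}$ with probability at most $\exp(-2n^4L^{-8})\le e^{-2n^2}$. There are at most $n^{4L}\cdot n^{2n}\cdot L$ choices of $(\mu,x,j)$. So with probability at least $3/4$, no such excess occurs.

For $\nu$ of level $j$, Hoeffding's inequality and $\sum_ix_i^2\le\kappa$ give
$$f(\nu)\le e^{-\eta^2/(2\kappa)}=L^{-4}.$$
Averaging down the tree, the fraction of bad leaves below $\nu$ is at most $(1+L-j)L^{-4}\le L^{-3}$. Rounding a general $x$ down to $X$ changes every sum by at most $\eta/2$, which gives (b).

Both properties therefore hold together with positive probability. ∎

**The adversary.** Put
$$\beta=\gamma+6\eta,\qquad\theta_t=\alpha+\beta H_t,\qquad j_t=\lceil L\theta_t\rceil,\qquad c_t=\theta_t-\gamma-2\eta.$$
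We may assume $\theta_T<1$. Then $k=j_0\le j_1\le\dots\le j_T\le L$ and $0<c_1<\dots<c_T<1-\gamma$.

Let $h=L/\kappa=8L^3\ln L$. By (a), $2h\le\eta|U_\lambda|$ for every leaf. Say that $S$ *fits* a node $\nu$ if $S\subseteq U_\lambda$ and $|U_\lambda\setminus S|\le h$ for some leaf $\lambda$ below $\nu$. Such coalitions are nonempty and proper.

For each leaf $\lambda$, with ancestors $\nu_k,\dots,\nu_L=\lambda$, define a run as follows. Initially the coalitions that fit $\nu_{j_1}$ are *open*. All other proper coalitions are closed with value $0$. At each time $t\le T$:

1. If $t\ge2$, close every open coalition that does not fit $\nu_{j_t}$, with value $c_{t-1}$.
2. After $a(t)$ is chosen, close every open coalition with $\bar a_S(t)\ge c_t$, with value $c_t$.
3. Report that all open coalitions complain. Report truthfully on the closed ones and on $N$.

A coalition that is open at the end of time $t$ has $\bar a_S(s)<c_s\le c_t$ for all $s\le t$. Any later assignment of a value of at least $c_t$ is therefore consistent with all earlier reports. Also, every coalition given value $c_t$ fits $\nu_{j_t}$.

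The reports through time $t$ depend on $\lambda$ only through $\nu_{j_t}$. Hence so does $a(t+1)$.

**A coalition that stays open.** Split $[T]$ into the intervals $E_j=\{t:j_{t-1}=j\}$, and let $m_j=|E_j|$. Ignore empty intervals. The allocations in $E_j$ depend only on $\nu_j$.

Call a player *$j$-heavy* if it receives more than $\kappa m_j$ during $E_j$. There are at most $1/\kappa$ such players. So the set $Y$ of players that are heavy for some $j$ has size at most $h$.

For $r\in[L]$, let $P_{j,r}$ consist of the first $\lceil rm_j/L\rceil$ times in $E_j$. Take the vector $m_j^{-1}\sum_{t\in P_{j,r}}a(t)$ and set its $j$-heavy coordinates to zero. The result depends only on $\nu_j$ and satisfies the hypotheses of (b).

For a uniformly random leaf, the exceptional event in (b) has probability at most $L^{-3}$ for each of the at most $L^2$ pairs $(j,r)$. Fix a leaf $\lambda$ that avoids all these events, and put $S^*=U_\lambda\setminus Y$. Then
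$$\sum_{t\in P_{j,r}}a_{S^*}(t)\le j\eta|P_{j,r}|+\eta m_j.$$
Every initial segment $P$ of $E_j$ extends some $P_{j,r}$, or the empty set, by at most $\eta m_j$ times. Consequently,
$$\sum_{t\in P}a_{S^*}(t)\le j\eta|P|+2\eta m_j. \tag{6}$$

Given $t\le T$, let $t'$ be the last time of the interval containing $t$. Since $j_{t'-1}=j_{t-1}$, we have
$$\ln(t'/t)\le H_{t'-1}-H_{t-1}<\eta/\beta\le1/6,$$
so $t'\le1.2t$. Sum (6) over the intervals that meet $[t]$ and apply Lemma 3.1:
$$\bar a_{S^*}(t)\le\frac1t\sum_{s=1}^t(\theta_{s-1}+\eta)+2.4\eta=\theta_t-\beta+3.4\eta<c_t.$$
Since $S^*$ fits every ancestor of $\lambda$, it stays open through time $T$.

**The game.** Give $S^*$ the value $1-\gamma$, and give every other coalition that is still open the value $c_T$. The resulting constant game produces exactly the reports of the run.

Let $a^*=u_{S^*}$, so that $a^*_{S^*}=1$. If $S$ fits $\nu_j$, then (a) gives
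$$|S\cap S^*|\ge(j-1)\eta|U_\lambda|-2h\ge(j-2)\eta|U_\lambda|.$$
A coalition of value $c_t$ thus receives $a^*_S\ge(j_t-2)\eta\ge c_t+\gamma$. Hence the game belongs to $\mathcal G(n,\gamma)$, and
$$g(T)\ge1-\gamma-c_T\ge1-\theta_T. \qquad ∎$$

### D. Proof of Theorem 4.4

**Upper bound.** For a proper coalition $S$, let $\tau_S$ be the first time at which $\epsilon_S\ge1$, with $\tau_S=\infty$ if there is none. Start with any $a(1)$. Choose $a(t+1)\in\Delta$ to
$$\text{maximize}\sum_{S:\,\tau_S>t}a_S\qquad\text{subject to}\qquad a_S\ge v_S(t)\ \text{ whenever }\tau_S\le t. \tag{7}$$
Every point of $C(v(t))$ is feasible. Put $y_S(t)=\epsilon_S(t)+a_S(t+1)$, so that
$$y_S(t)-y_S(t-1)=a_S(t+1)-v_S(t).$$

We first check that the planner knows the values used in (7). Excesses change by at most $1$ per step, so $\epsilon_S(\tau_S-1)\ge0$ and $v_S(\tau_S)$ can be inferred from the reports. From then on, (7) keeps $y_S\ge1$. Hence $\epsilon_S(t+1)=y_S(t)-v_S(t+1)\ge0$, and the values of $S$ remain observable by induction.

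Now let
$$\Phi(t)=\sum_{S\ne\emptyset,N}y_S\bigl(\min\{t,\tau_S-1\}\bigr).$$
Comparing the optimizer of (7) with a point of $C(v(t))$ gives
$$\Phi(t)-\Phi(t-1)=\sum_{S:\,\tau_S>t}\bigl(a_S(t+1)-v_S(t)\bigr)\ge0.$$
So $\Phi(t)\ge\Phi(0)\ge0$. Each of the $2^n-2$ terms of $\Phi$ is less than $2$. For $t<\tau_S$ it follows that
$$\epsilon_S(t)\ge y_S(t)-1\ge-2(2^n-3)-1>-2^{n+1}.$$

**Lower bound.** Let $k=\lfloor n/2\rfloor$. For $U\subset N$ and $x\in\Delta$, let $w(U,x)$ be the game that gives value $x_S$ to each $k$-subset $S$ of $U$ and value $0$ to every other proper coalition. It is balanced, since $x$ is in its core.

At time $1$, choose $i$ with $a_i(1)\ge1/n$, put $U=N\setminus\{i\}$, and play $w\bigl(U,\,a(1)+(u_U-e_i)/n\bigr)$. Every $k$-subset of $U$ now has deficit $k/(n(n-1))$.

Suppose that $|U|=r>k$ and that all $k$-subsets of $U$ have the same deficit $W>0$. Put $M=W(r-1)/(r-k)$. We construct the next stage.

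Simulate the rule on the reports it would receive if all $k$-subsets of $U$ kept complaining and all other proper coalitions had value $0$ from now on. Stop at the first time $t^*$ when some player $i$ has received at least $M$ during the stage. This time is finite, because one unit is paid per step.

Let $m_t=a_i(t)$ for the times of the stage before $t^*$. Choose $m_{t^*}\in(0,a_i(t^*)]$ so that $\sum_t m_t=M$. Obtain $U'$ from $U$ by deleting $i$ if $i\in U$, and an arbitrary element otherwise. During the stage, play
$$v(t)=w\bigl(U,\ a(t)+m_t(u_{U'}-e_i)\bigr).$$
The second argument lies in $\Delta$ because $m_t\le a_i(t)$.

Let $m$ be the sum of the $m_t$ so far. A $k$-subset of $U$ that omits $i$ has deficit at least $W$. One that contains $i$ has deficit
$$W-m\,\frac{r-k}{r-1},$$
which is positive while $m<M$. So all reports before $t^*$ agree with the simulation, and the rule makes the simulated payments.

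At time $t^*$, every $k$-subset of $U'$ has deficit
$$W+\frac{Mk}{r-1}=W\,\frac r{r-k}.$$
Repeat with $U'$ in place of $U$ until $|U|=k$. The final deficit is
$$\frac{k}{n(n-1)}\prod_{r=k+1}^{n-1}\frac r{r-k}=\frac{k}{n(n-1)}\binom{n-1}{k}=\frac1n\binom{n-2}{k-1}. \qquad ∎$$

## VI. Numerical illustrations

The increment of $t(1-\gamma H_t)$ from $t$ to $t+1$ is $1-\gamma(H_t+1)$. Its maximum is therefore reached at the first $t$ with $H_t\ge1/\gamma-1$. The table evaluates these formulas. For constant games, the deficits are upper bounds for rule (3) at every $n$, and are the minimax values as $n\to\infty$.

| Margin $\gamma$ | Time of the peak | Peak deficit $D(\gamma)$ | First $t$ with $\gamma H_t\ge1$ |
|---|---|---|---|
| $1/5$ | $31$ | $\approx6.0$ | $83$ |
| $1/10$ | $4550$ | $\approx455$ | $12367$ |
| $1/20$ | $\approx1.0\times10^8$ | $\approx5.0\times10^6$ | $\approx2.7\times10^8$ |

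With a margin of five percent and sufficiently many players, any rule can leave some coalition about five million budgets short. A planner who sees the sizes of the deficits never owes more than one.

## VII. Conclusions

With nonnegative payments and a balanced budget, signs suffice to reach the core of an unknown game with a margin. In the worst case over the number of players, the gap follows the curve $1-\gamma H_t$ until it is of order $1/t$. Neither randomization nor exact observation of surpluses improves this curve. For time-varying balanced games, censored information lets a deterministic rule keep deficits bounded, but only by a bound of order $2^n$ up to a polynomial factor.

Several questions remain. We have not determined the exact dependence on $n$ for constant games, nor closed the factor $n^{3/2}$ in Theorem 4.4. Theorem 4.3 and the lower bound in Theorem 4.4 are proved only for deterministic rules. Finally, the hard games are not superadditive, and that class may allow faster convergence.
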